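# The Memory–Regret Trade-off of Non-Stationary Reinforcement Learning in Lipschitz MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many bits a reinforcement learning agent must keep in a Lipschitz MDP whose transitions drift in Wasserstein distance and whose rewards have an announced part that may change arbitrarily. We give the minimax dynamic regret, up to logarithmic factors, as a function of the number of episodes, the variation and the memory. Let $d$ be the dimension of the state-action space and $p$ that of the state space. If $p\le2$, or if the drift is slow, an average regret $\varepsilon$ takes about $\varepsilon^{-d}$ bits. A whole transition model then fits in the space of one $Q$-table, whereas representative states use $\varepsilon^{-d-p}$. If $p>2$, memory and data can be exchanged at an explicit rate, and faster drift requires *more* memory.

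## 1 Introduction

In reinforcement learning (RL), a model of the environment lets an agent replan when its task changes. In continuous spaces, such a model is expensive to keep. The algorithm KeRNS of Domingues et al. (2021), designed for non-stationary MDPs in metric spaces, stores the observed transitions. Its efficient version, RS-KeRNS, stores a table indexed by representative state-action pairs and representative next states. Its regret bound gives an error $\varepsilon$ per episode only if this table has at least of order $\varepsilon^{-d-p}$ entries.

That bound describes one way of compressing a model. We ask about the best way: *what is the smallest dynamic regret achievable with $M$ bits, and how does drift affect the memory needed?* To make a model necessary, we add to the setting of Domingues et al. a reward component that is announced before each episode, such as a new goal or a new price list. This component can change freely.

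The answer has a simple form. Divide the state-action space into cells of side $\varepsilon$. Let $m$ be the number of bits per cell, and let $n$ be the number of episodes per cell that elapse before the environment has drifted by $\varepsilon$. Up to logarithmic factors, an average regret $\varepsilon$ is achievable if and only if

$$m\ge1,\qquad n^{-1/2}\le\varepsilon,\qquad m^{-1/2}\,n^{-1/p}\le\varepsilon. \tag{1}$$

The last condition multiplies the Monte Carlo rate in the memory by the Wasserstein estimation rate in the data.

**Related work.** For stationary Lipschitz MDPs with a fixed reward, Sinclair et al. (2023) obtain the optimal regret $K^{(d+1)/(d+2)}$ over $K$ episodes by $Q$-learning, in space $K^{d/(d+2)}$. Their model-based algorithm uses space $K^{(d+p)/(d+2)}$ for $p\le2$. For $p>2$ it uses space $K$ and has a worse regret exponent. The kernel method of Long et al. (2026) also leaves a gap in that exponent. Non-stationary rates without memory limits are known for bandits (Besbes et al., 2014; Suk and Kpotufe, 2023; Nguyen et al., 2025).

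Announced rewards were studied in finite MDPs by Wu et al. (2021), and are related to reward-free exploration (Jin et al., 2020). Arumugam and Van Roy (2022) study model compression through rate-distortion theory. In stationary Lipschitz bandits, logarithmic memory suffices (Lyu and Huang, 2026). We know of no earlier matching bounds on the memory needed for a Lipschitz transition model.

**Contributions.** We propose an algorithm, SkeMo (*sketched model*), that achieves (1), and we prove that no algorithm does better, up to logarithmic factors.

- Its model combines multilevel Monte Carlo (Heinrich, 2001), an $\ell_1$ embedding of the Wasserstein distance in the spirit of Indyk and Thaper (2003), and streaming $\ell_1$ samplers (Jayaram and Woodruff, 2018).
- Its exploration keeps every sketch independent of the queries made to it, at only a logarithmic cost in regret. Separating data to obtain independence goes back to Auer (2002), and sampling by inverse rank appears in Abbasi-Yadkori et al. (2018).
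- The lower bound uses paired next states, as in Jin et al. (2020), and a data processing inequality of the type of Zhang et al. (2013).

## 2 Setting

**Notation.** The state space is $\mathcal X=[0,1]^p$ and the action space is $\mathcal A=[0,1]^{d-p}$, with $d>p\ge1$. We write $z=(x,a)$, $|\cdot|$ for the sup norm, $\mathbb W_1$ for the associated Wasserstein distance, and $Pf(z)=\int f\,\mathrm dP(\cdot|z)$.

**Non-stationary MDPs.** There are $K\ge3$ episodes of $H$ steps. At step $h$ of episode $k$, playing $z$ leads to a next state drawn from $P_h^k(\cdot|z)$ and yields the reward $g_h^k(z)+\tilde r$. The random part $\tilde r\in[0,1]$ is observed and has an unknown mean $r_h^k(z)$. The functions $g_1^k,\dots,g_H^k$ take values in $[0,1]$. They are *announced* at the start of episode $k$ and are available only during that episode.

All rewards, transitions and initial states $x_1^k$ are fixed in advance. Taking $g=0$ gives the setting of Domingues et al. (2021) on the cube.

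**Assumption 1.** For a known $\lambda\ge1$, all $g_h^k$ and $r_h^k$ are $\lambda$-Lipschitz, and $\mathbb W_1(P_h^k(\cdot|z),P_h^k(\cdot|z'))\le\lambda|z-z'|$.

Set $L_{H+1}=0$, $L_h=\lambda(2+L_{h+1})$ and $L=L_1$. If $f$ is $L_{h+1}$-Lipschitz, then $g_h^k+r_h^k+P_h^kf$ is $L_h$-Lipschitz. In particular, the optimal value functions $Q_{k,h}^*$ and $V_{k,h}^*$ are $L_h$-Lipschitz.

**Assumption 2.** For a known $\Delta\ge0$,

$$\sum_{k<K}\sum_{h\le H}\Big(\sup_z|r_h^k-r_h^{k+1}|(z)+\sup_z\mathbb W_1\big(P_h^k(\cdot|z),P_h^{k+1}(\cdot|z)\big)\Big)\le\Delta .$$

Changes of $g$ are not counted.

**Memory and dynamic regret.** An *$M$-bit learner*, with $M\ge1$, carries only a string of $M$ bits from one episode to the next. It knows $k$ and the problem parameters. Within an episode it has unrestricted computation and fresh randomness. Its dynamic regret is $\sum_kV_{k,1}^*(x_1^k)$ minus its expected total reward. Let $\mathcal R^*(K,\Delta,M)$ be the minimax regret of $M$-bit learners under Assumptions 1 and 2.

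The symbol $\lesssim$ hides a factor $C(\log K)^C$, where $C$ depends only on $d,H,\lambda$.

## 3 An Algorithm for Model-Based RL in Small Memory

The parameters of SkeMo are a resolution $\varepsilon=2^{-J}\in[1/K,1/2]$, an integer $1\le m\le\varepsilon^{-2}$ and an epoch length $T\le K$. A *node* is a dyadic subcube of $[0,1]^d$ of depth $0\le\ell\le J$. The $N=\varepsilon^{-d}$ nodes of depth $J$ are the *cells*. Cell $c$ has center $z_c$, and $c(z)$ is the cell containing $z$. Let $q=\max(p,2)$.

### 3.1 Sketched Estimators for Changing MDPs

For $0\le t\le J$, let $G_t=\{0,2^{-t},\dots,1\}^p$. For $i\in G_t$, let $\Lambda_{t,i}(y)=\prod_{j\le p}(1-2^t|y_j-i_j|)_+$. We represent a next state by

$$\Phi(y)=\big(2^{1-t}\Lambda_{t,i}(\bar y)\big)_{t,i},$$

where $\bar y$ is a nearest point of $G_J$. The entries of $\Phi$ are integer multiples of $\varepsilon^p$. By Lemma 1 in Appendix A, every $L$-Lipschitz $f$ has a coefficient vector $\phi_f$ with $\|\phi_f\|_\infty\le L$ and $f(\bar y)=f(0)+\langle\phi_f,\Phi(y)\rangle$.

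A *sketch of size $s$* follows a vector $\zeta$ under additions and subtractions using $\lesssim s$ bits. For any fixed $\phi$, it estimates $\langle\phi,\zeta\rangle$ with error $\lesssim\|\phi\|_\infty\|\zeta\|_1/\sqrt s$, with high probability (Appendix A).

**Definition 1 (unit).** A unit receives samples $(z,\tilde r,y)$. For each node $u$ and each power of two $\nu\le T$, let $\Sigma_{u,\nu}$ be the sum of $\Phi(y)$ over the first $\nu$ samples with $z\in u$. The unit stores:

- the number of samples in each node;
- for each node $u$ of depth $\ell$ and each $\nu$, a sketch of size $m4^{J-\ell}$ of
$$\zeta_{u,\nu}=\Sigma_{u,\nu}-\Sigma_{\mathrm{parent}(u),\nu},$$
where the second term is zero at the root;
- for each cell $c$ and each $\nu$, the sum $\nu\hat r_{c,\nu}$ of its first $\nu$ rewards $\tilde r$, each rounded to a multiple of $\varepsilon$.

**Definition 2 (backup and bonus).** For a cell $c$, let $\nu$ be the largest power of two not exceeding its count. The unit estimates $(r_h^k+P_h^kf)(z_c)$ by

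$$\widehat{\mathcal B}f(c)=\hat r_{c,\nu}+f(0)+\frac1\nu\sum_{u\supseteq c}\widehat{\langle\phi_f,\zeta_{u,\nu}\rangle},$$

with bonus $b(c)=\kappa\,(\nu^{-1/2}+m^{-1/2}\nu^{-1/q})$. The factor $\kappa\lesssim1$ is set in Lemma 2. For an empty cell, $\widehat{\mathcal B}f(c)=f(0)$ and $b(c)=\kappa$.

Since $d\ge2$, we have $\sum_\ell2^{\ell d}m4^{J-\ell}\le(J+1)mN$. A unit therefore occupies $\lesssim mN$ bits.

### 3.2 Algorithm

Let $\mathcal A_\varepsilon$ be the set of the $A=\varepsilon^{-(d-p)}$ action parts of cell centers, and let $R=\log_2A+1$. For functions $\underline Q,\overline Q$ on $\mathcal X\times\mathcal A_\varepsilon$, let $\underline V,\overline V$ be their maxima over actions. Define the widths

$$w(x,a)=(\overline Q-\underline Q)(x,a)\,\mathbb I\{\overline Q(x,a)\ge\underline V(x)\}\ \ge0,\qquad W(x)=\max_aw(x,a).$$

The *rank rule* at $x$ sorts the actions by decreasing $w(x,\cdot)$ and draws the $i$-th with probability proportional to $1/i$. If the drawn action has zero width, it plays a maximizer of $\underline Q(x,\cdot)$ instead.

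**Procedure $\mathrm{Plan}(h,\pi,j)$** in episode $k$, where $\pi$ is a policy for the steps before $h$:

1. If $h=H+1$, return $(0,0)$. Otherwise set $(\underline Q,\overline Q)=(0,2H)$.
2. For each stage $j'=1,\dots,j$, repeat the following round $R$ times.
   - Let $\pi'$ be $\pi$ followed, at step $h$, by the current rank rule.
   - Compute $(\underline f,\overline f)=\mathrm{Plan}(h+1,\pi',j')$.
   - Let $v$ be the unit attached to this position in the recursion. Set $h_v=h$, $j_v=j'$ and $\pi^v=\pi'$.
   - Query $v$ and update
$$\overline Q(z)\leftarrow\min\Big\{\overline Q(z),\ \min_c\big[g_h^k(z_c)+\widehat{\mathcal B}_v\overline f(c)+b_v(c)+L_h|z-z_c|\big]\Big\},$$
$$\underline Q(z)\leftarrow\max\Big\{\underline Q(z),\ \max_c\big[g_h^k(z_c)+\widehat{\mathcal B}_v\underline f(c)-b_v(c)-L_h|z-z_c|\big]\Big\}.$$
3. Return $(\underline V,\overline V)$.

The interpolation over $c$ is that of KeRNS, and it makes the returned functions $L_h$-Lipschitz. The recursion started by $\mathrm{Plan}(1,\emptyset,J)$ has the same shape in every episode. It uses $U\le\sum_{h\le H}(JR)^h\lesssim1$ distinct units, and only these units are kept between episodes.

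**Algorithm SkeMo.** Every $T$ episodes, empty all units and redraw their random seeds. In each episode:

1. Run $\mathrm{Plan}(1,\emptyset,J)$. Let $\pi^0$ be greedy, at each step $h$, for the pointwise maximum of all the functions $\underline Q$ computed for that step.
2. Select unit $v$ with probability $\gamma_v=4^{j_v-J}/U$, and no unit with the remaining probability.
3. If $v$ is selected, follow $\pi^v$ through step $h_v$ and $\pi^0$ afterwards, and give the sample of step $h_v$ to $v$. Otherwise follow $\pi^0$. Discard all other observations.

### 3.3 Theoretical Guarantees

**Theorem 1.** Let $n=T\varepsilon^d$. SkeMo uses $\lesssim m\varepsilon^{-d}$ bits, and its dynamic regret is

$$\lesssim K\big(\varepsilon+n^{-1/2}+m^{-1/2}n^{-1/q}\big)+T\Delta .$$

*Proof.* See Appendices A and B. Section 5 gives an outline.

For $\varepsilon>0$, define

$$T_\varepsilon=\min(K,\varepsilon K/\Delta),\qquad n_\varepsilon=T_\varepsilon\varepsilon^d,\qquad m_\varepsilon=M\varepsilon^d.$$

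Let $\varepsilon_*$ be the smallest $\varepsilon$ for which $(m_\varepsilon,n_\varepsilon)$ satisfies (1). With $\chi=d+p+dp/2$, this is

$$\varepsilon_*=\max\Big\{K^{-\frac1{d+2}},\ \Big(\frac\Delta K\Big)^{\frac1{d+3}},\ M^{-\frac1d},\ \big(KM^{p/2}\big)^{-\frac1\chi},\ \Big(\frac{\Delta}{KM^{p/2}}\Big)^{\frac1{\chi+1}}\Big\}.$$

The first two terms are the rates familiar from Lipschitz bandits. The last three are the cost of limited memory.

**Corollary 1.** $\mathcal R^*(K,\Delta,M)\lesssim K\min(1,\varepsilon_*)$.

*Proof.* Let $Fm\varepsilon^{-d}$ bound the memory of SkeMo, with $1\le F\lesssim1$. Take a power of two $\varepsilon\in[F\varepsilon_*,2F\varepsilon_*)$. The claim is trivial if $\varepsilon>1/2$. Otherwise take $T=\lfloor T_\varepsilon\rfloor$ and $m=\min(\lfloor m_{\varepsilon_*}\rfloor,\varepsilon^{-2})$. The memory is at most $M$, while $n\ge n_{\varepsilon_*}/2$ and $T\Delta\le\varepsilon K$. Theorem 1 and (1) give the result. ∎

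## 4 Lower Bounds

Throughout this section, $H\ge\lceil p/(d-p)\rceil+2$.

**Theorem 2.** There is $c_d>0$, depending only on $d$, such that

$$\mathcal R^*(K,\Delta,M)\ge c_d\,K\min(1,\varepsilon_*)/\log K .$$

*Proof.* See Appendix C.

Corollary 1 is therefore tight. We now solve for the memory.

**Corollary 2.** Let $\varepsilon\le1$ satisfy $n_\varepsilon\ge\varepsilon^{-2}$, and put

$$M^*(\varepsilon)=\varepsilon^{-d}\max\big(1,\ \varepsilon^{-2}n_\varepsilon^{-2/p}\big).$$

If $M\ge M^*(\varepsilon)$, then $\mathcal R^*\lesssim\varepsilon K$. If $M\le M^*(\varepsilon)/t$ with $t\ge1$, then $\mathcal R^*\gtrsim K\min(1,t^{1/(3d+4)}\varepsilon)$.

*Proof.* The first and third conditions of (1) together say that $M\ge M^*(\varepsilon)$. This gives the first claim, and it shows that $M\ge M^*(\varepsilon_*)$. The function $M^*$ decreases with logarithmic slope at most $3d+4$ in absolute value, which gives the second claim. ∎

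**Table 1.** Memory for an average regret $\varepsilon$, up to logarithmic factors, when $n_\varepsilon\ge\varepsilon^{-2}$.

| Representation | Regime | Bits |
|---|---|---|
| Representative states at resolution $\varepsilon$ | any | $\varepsilon^{-d-p}$ |
| Raw data, $\varepsilon^{-2}$ samples per cell | any | $\varepsilon^{-d-2}$ |
| **Optimal** | $p\le2$, or $n_\varepsilon\ge\varepsilon^{-p}$ | $\varepsilon^{-d}$ |
| **Optimal** | $p>2$ and $n_\varepsilon\le\varepsilon^{-p}$ | $\varepsilon^{-d-2}n_\varepsilon^{-2/p}$ |

**Stationary transitions.** When $\Delta=0$, the optimal regret $K^{(d+1)/(d+2)}$ takes $K^{d/(d+2)}$ bits for $p\le2$. This matches the space of $Q$-learning, although the reward may change in every episode. For $p>2$ it takes $K^{1-4/(p(d+2))}$ bits. This is always sublinear, and its exponent approaches that of storing all the data as $p$ grows.

**Drifting transitions.** Let $p>2$ and $\Delta\ge\varepsilon$. The memory stays at $\varepsilon^{-d}$ while $\Delta/K\le\varepsilon^{d+p+1}$. It then grows as $(\Delta/K)^{2/p}$ until $\Delta/K=\varepsilon^{d+3}$, beyond which no memory suffices. One might expect an agent that forgets sooner to need less space. However, with fewer usable samples, the empirical transitions of neighboring cells differ mostly by noise, so they compress less well.

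**When the full table is needed.** SkeMo relies on the rewards being chosen independently of its random seeds. Otherwise, the table size of RS-KeRNS cannot be improved.

**Proposition 1.** Suppose that $g^k$ may be chosen after inspecting the learner's memory. Then, even for $\Delta=0$, every $M$-bit learner has worst-case regret at least $c_dKM^{-1/(d+p)}$.

*Proof.* See Appendix C.

## 5 Proof Outline

**Compression.** The true transitions in a node of depth $\ell$ and in its parent are within $O(2^{-\ell})$ of each other. With $\nu$ samples, their empirical versions are within about $2^{-\ell}+\nu^{-1/q}$. A sketch of size $m4^{J-\ell}$ reduces this difference to an error of about $\varepsilon+m^{-1/2}\nu^{-1/q}$ (Lemma 2).

**Independence.** A sketch is accurate only for queries that do not depend on it. The units are ordered so that the data and the queries of each unit depend only on earlier units (Lemma 3).

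**Exploration.** As a result, a unit cannot be steered by its own counts. Instead, among $R$ nested sets of uncertain actions, two consecutive sets have comparable sizes. The rank rule of that round covers the actions that remain uncertain (Lemma 5). Units of stage $j$ have regret about $2^{J-j}$ times the target and are selected at a rate proportional to $4^{j-J}$, so their total cost is small.

**Lower bound.** Each cell hides about $n$ signs in its transition law, at spatial scale $n^{-1/p}$. The Lipschitz condition allows each sign a bias $\alpha\approx\varepsilon n^{1/p}$. A bit of memory then holds only about $\alpha^2$ bits of information on the signs (Lemma 8). The announced reward matches the signs of one cell. If $m\alpha^2\ll1$, the learner cannot tell which.

## 6 Conclusion

We characterized the dynamic regret achievable with a given memory in drifting Lipschitz MDPs with announced rewards. A model can be as small as a value function when data are plentiful, and drift forces it to be larger.

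The upper bound covers the case $g=0$, while the memory lower bounds rely on announced rewards. We treat $H$ as fixed, and the exponent of our logarithmic factors grows with it. We count the memory kept between episodes and make no claim about runtime. Polynomial dependence on $H$, unknown $\Delta$, and the exact trade-off for finite action sets are left open.

## References

- Abbasi-Yadkori, Bartlett, Gabillon, Malek and Valko (2018). Best of both worlds: stochastic and adversarial best-arm identification. *COLT*.
- Arumugam and Van Roy (2022). Deciding what to model: value-equivalent sampling for reinforcement learning. arXiv:2206.02072.
- Auer (2002). Using confidence bounds for exploitation-exploration trade-offs. *JMLR*.
- Besbes, Gur and Zeevi (2014). Stochastic multi-armed-bandit problem with non-stationary rewards. *NeurIPS*.
- Domingues, Ménard, Pirotta, Kaufmann and Valko (2021). A kernel-based approach to non-stationary reinforcement learning in metric spaces. *AISTATS*.
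- Heinrich (2001). Multilevel Monte Carlo methods. *Large-Scale Scientific Computing*.
- Indyk (2006). Stable distributions, pseudorandom generators, embeddings, and data stream computation. *JACM*.
- Indyk and Thaper (2003). Fast image retrieval via embeddings. *Workshop on Statistical and Computational Theories of Vision*.
- Jayaram and Woodruff (2018). Perfect $L_p$ sampling in a data stream. arXiv:1808.05497.
- Jin, Krishnamurthy, Simchowitz and Yu (2020). Reward-free exploration for reinforcement learning. *ICML*.
- Long, Li and Wu (2026). Improved model-based reinforcement learning with smooth kernels. arXiv:2605.07218.
- Lyu and Huang (2026). Memory–batch tradeoffs in Lipschitz bandits. arXiv:2608.07922.
- Nguyen, Gaucher and Vernade (2025). Non-stationary Lipschitz bandits. arXiv:2505.18871.
- Sinclair, Banerjee and Yu (2023). Adaptive discretization in online reinforcement learning. *Operations Research*.
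- Suk and Kpotufe (2023). Tracking most significant shifts in nonparametric contextual bandits. arXiv:2307.05341.
- Wu, Braverman and Yang (2021). Accommodating picky customers: regret bound and exploration complexity for multi-objective reinforcement learning. *NeurIPS*.
- Zhang, Duchi, Jordan and Wainwright (2013). Information-theoretic lower bounds for distributed statistical estimation with communication constraints. *NeurIPS*.

# Appendix

In Appendices A and B we fix an epoch of $T$ episodes and let $D$ be its variation, measured as in Assumption 2. An incomplete last epoch is padded by repeating its last MDP. "With high probability" means with probability at least $1-K^{-C_0}$, for any desired constant $C_0$.

## A Concentration

We use two published streaming results.

**Fact 1.** Let an integer vector $\zeta$ be built from zero by a fixed stream of additive coordinate updates. Suppose that its dimension, the stream length, the update sizes and $s$ are polynomial in $K$. The space bounds below include the random seeds.

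1. (Jayaram and Woodruff, 2018.) With $\mathrm{polylog}\,K$ bits one can output, if $\zeta\ne0$, a pair whose law is within total variation $K^{-C_0}$ of that of $(i,\operatorname{sign}\zeta_i)$, where $i$ has probability $|\zeta_i|/\|\zeta\|_1$. This is their perfect $L_1$ sampler, with the sign read from their relative-error estimate of $\zeta_i$.
2. (Indyk, 2006.) With $s\,\mathrm{polylog}\,K$ bits one can estimate $\|\zeta\|_1$ within $\|\zeta\|_1/\sqrt s$, with high probability.

A sketch of size $s$ consists of $s$ independent samplers and one norm estimator. It estimates $\langle\phi,\zeta\rangle$ by the estimated norm times the average of $\phi_i\operatorname{sign}\zeta_i$ over the samplers. For fixed $\phi$, Hoeffding's inequality gives, with high probability,

$$\big|\widehat{\langle\phi,\zeta\rangle}-\langle\phi,\zeta\rangle\big|\lesssim\|\phi\|_\infty\|\zeta\|_1/\sqrt s. \tag{2}$$

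We apply this to the integer vectors $\varepsilon^{-p}\zeta_{u,\nu}$.

**Lemma 1 (embedding).**

1. $\|\Phi(y)\|_1\le4$. For probability measures $\mu,\mu'$, we have $\|\int\Phi\,\mathrm d\mu-\int\Phi\,\mathrm d\mu'\|_1\le4p(J+1)(\mathbb W_1(\mu,\mu')+\varepsilon)$.
2. If $f$ is $L$-Lipschitz, there is $\phi_f$ with $\|\phi_f\|_\infty\le L$ and $f(\bar y)=f(0)+\langle\phi_f,\Phi(y)\rangle$.
3. If $y_1,\dots,y_\nu$ are independent, then $\|\frac1\nu\sum_i(\Phi(y_i)-\mathbb E\Phi(y_i))\|_1\lesssim\nu^{-1/q}$ with high probability.

*Proof.* (1) The vector $(\Lambda_{t,i}(y))_i$ is a tensor product of $p$ probability vectors, each $2^{t+1}$-Lipschitz in $\ell_1$ as a function of $y$. Hence block $t$ of $\Phi$ has norm $2^{1-t}$, and it changes by at most $4p(|y-y'|+\varepsilon)$ between $y$ and $y'$. Sum over $t$ and integrate against an optimal coupling.

(2) Let $I_tf=\sum_if(i)\Lambda_{t,i}$ and $I_{-1}f=f(0)$. Then $|f-I_{t-1}f|\le L2^{1-t}$ and $I_tI_{t-1}f=I_{t-1}f$. Put $\phi_f(t,i)=2^{t-1}(f-I_{t-1}f)(i)$. Block $t$ contributes $(I_tf-I_{t-1}f)(\bar y)$ to the inner product. The sum telescopes, and $I_Jf(\bar y)=f(\bar y)$.

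(3) Block $t$ has at most $2^{(t+1)p}$ coordinates and Euclidean norm at most $2^{1-t}$. By Cauchy–Schwarz and $\min(1,x)\le x^{2/q}$, its expected $\ell_1$ error is at most

$$2^{2-t}\min\Big(1,\sqrt{2^{(t+1)p}/\nu}\Big)\le8\nu^{-1/q}.$$

Sum over $t$ and apply McDiarmid's inequality, with differences bounded by $8/\nu$. ∎

**Lemma 2 (accuracy of a unit).** There are $\kappa\lesssim1$, not depending on $D$, and $\xi_0\lesssim\varepsilon+D$ with the following property. Suppose that a unit receives step-$h$ samples at fixed episodes of the epoch and at fixed points $z_i$. Suppose that the responses $(\tilde r_i,y_i)$ are independent of each other and of its seeds. Then, for a fixed episode $k$ of the epoch and a fixed $L$-Lipschitz $f$, with high probability,

$$|\widehat{\mathcal B}f(c)-(r_h^k+P_h^kf)(z_c)|\le b(c)+\xi_0\quad\text{for all }c. \tag{3}$$

*Proof.* For an empty cell, $\kappa\ge1+L$ suffices. Otherwise take $\nu$ as in Definition 2.

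With exact inner products, the sum over $u\supseteq c$ telescopes. Up to a rounding error $\varepsilon$, the estimate is then the average of $\tilde r_i+f(\bar y_i)$ over the first $\nu$ samples in $c$. Each term lies in an interval of length $1+L$ and has mean within $O(\varepsilon+D)$ of the target. By Hoeffding's inequality, this average has error $\lesssim\nu^{-1/2}+\varepsilon+D$.

Now let $u\supseteq c$ have depth $\ell\ge1$. Both $u$ and its parent have received at least $\nu$ samples. The next-state laws of their $i$-th samples are within $\lambda2^{1-\ell}+D$ in $\mathbb W_1$. Parts 1 and 3 of Lemma 1 give

$$\|\zeta_{u,\nu}\|_1/\nu\lesssim2^{-\ell}+D+\nu^{-1/q}.$$

This also holds at the root, where the left side is at most $4$. Conditionally on the responses, (2) bounds the sketching error contributed by $u$ by

$$\lesssim2^{\ell-J}m^{-1/2}\big(2^{-\ell}+D+\nu^{-1/q}\big)\le\varepsilon+D+m^{-1/2}\nu^{-1/q}.$$

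Sum over the $J+1$ nodes containing $c$ and take a union bound. ∎

**Lemma 3 (good event).** Let $\mathcal G_k$ be the event that (3) holds for every query made in episode $k$. Then $\mathbb P(\mathcal G_k^c)\lesssim1/K$.

*Proof.* Order the units by the time at which Plan queries them. This order is the same in every episode. The policy $\pi^v$ and the two functions submitted to $v$ are determined by $g^k$ and the current states of the units before $v$.

Realize every action draw and every response through its own independent uniform variable, and condition on the unit selected in each episode. Observations made under $\pi^0$ are discarded. By induction along the order, the whole history of $v$ is therefore determined by the seeds of the units up to $v$ and the variables of the episodes assigned to those units.

Now also condition on the seeds and episode variables of the units before $v$. In the episodes assigned to $v$, condition on the variables up to and including the action draw at step $h_v$. This fixes all sampling points and all queries of $v$. Its responses and seeds remain independent, with the correct laws. Apply Lemma 2 and a union bound over the $2U$ queries. ∎

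## B Regret Bound

We drop the index $k$ from value functions and put $\xi=H(\xi_0+L\varepsilon)$.

**Lemma 4 (bounds on the value functions).** On $\mathcal G_k$, in every call of Plan at step $h$,

$$\overline V\ge V_h^*-\xi,\qquad\underline Q\le Q_h^{\pi^0}+\xi,\qquad\underline V\le V_h^{\pi^0}+\xi .$$

Moreover, after the update that queries $v$ with $(\underline f,\overline f)$,

$$(\overline Q-\underline Q)(z)\le P_h^k(\overline f-\underline f)(z)+4b_v(c(z))+2\xi. \tag{4}$$

*Proof.* The functions $\overline F=g_h^k+r_h^k+P_h^k\overline f$ and $\underline F=g_h^k+r_h^k+P_h^k\underline f$ are $L_h$-Lipschitz. By (3), every bracket in the update of $\overline Q(z)$ is at least $\overline F(z)-\xi_0$. Every bracket in the update of $\underline Q(z)$ is at most $\underline F(z)+\xi_0$.

We prove the first three claims by backward induction on $h$, with slack $(H+1-h)(\xi_0+L\varepsilon)$. The initial bounds $0$ and $2H$ are valid. The inequalities above add $\xi_0$ to the slack of step $h+1$, and restricting actions to $\mathcal A_\varepsilon$ adds at most $L\varepsilon$. This proves the claims on $\overline V$ and $\underline Q$. The bound on $\underline Q$ also holds for the maximum of all the $\underline Q$ at step $h$. Since $\pi^0$ is greedy for this maximum, the claim on $\underline V$ follows.

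Finally, taking $c=c(z)$ gives $\overline Q(z)\le\overline F(z)+2b_v(c)+\xi_0+L\varepsilon$, and symmetrically for $\underline Q$. This proves (4). ∎

**Lemma 5 (rank rule).**

1. $\overline V-\underline V\le W$, and $w$ does not increase during a call.
2. On $\mathcal G_k$, any action $a$ played by the rank rule satisfies $V_h^*(x)-Q_h^*(x,a)\le2W(x)+2\xi$.
3. Let $w_1\ge\dots\ge w_{R+1}$ be the successive widths in a stage, and let $\rho_i$ be the rule used in round $i$. Then
$$\max_aw_{R+1}(x,a)\le2(1+\log A)\sum_{i=1}^R\mathbb E_{a\sim\rho_i(x)}\,w_{i+1}(x,a).$$

*Proof.* (1) If $\overline V(x)\ge\underline V(x)$, a maximizer of $\overline Q(x,\cdot)$ has width at least $\overline V(x)-\underline V(x)$. Otherwise the inequality is trivial. Widths do not increase because $\overline Q$ decreases and $\underline Q$ increases.

(2) An action of positive width has $\underline Q(x,a)=\overline Q(x,a)-w(x,a)\ge\underline V(x)-W(x)$. A maximizer of $\underline Q$ satisfies the same bound. Hence $\underline Q(x,a)\ge\overline V(x)-2W(x)$. Apply Lemma 4 and $Q_h^{\pi^0}\le Q_h^*$.

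(3) Let $t$ be the left side, and assume $t>0$. The sets $B_i=\{a:w_i(x,a)\ge t\}$ are nested and have sizes between $1$ and $A$. Since $2^R>A$, some $i$ has $|B_{i+1}|\ge|B_i|/2$. The actions of $B_i$ occupy the first $|B_i|$ ranks in round $i$, so each has probability at least $1/(|B_i|(1+\log A))$. Thus $\rho_i(x)$ gives $B_{i+1}$ probability at least $1/(2(1+\log A))$, and $w_{i+1}\ge t$ on that set. ∎

Consider a policy $\pi_k$ and a nonnegative function $F_k$, each produced at a fixed position of the recursion in episode $k$. Define

$$[F]_\pi=\frac1T\sum_k\mathbb E\big[\mathbb I\{\mathcal G_k\}\,\mathbb E_{k,\pi_k}F_k\big].$$

Here $\mathbb E_{k,\pi_k}$ evaluates $F_k$, at its own step, along a trajectory of $\pi_k$ from $x_1^k$ in the MDP of episode $k$. Put

$$e=\varepsilon+D+n^{-1/2}+m^{-1/2}n^{-1/q},\qquad e_j=2^{J-j}e .$$

**Lemma 6 (sum of bonuses).** For every unit, $[b_v]_{\pi^v}\lesssim e_{j_v}$.

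*Proof.* The selection is independent of the past. Hence $T\gamma_v[b_v]_{\pi^v}$ is at most the expected sum of the bonuses at the samples given to $v$.

At the $i$-th sample of a cell, the bonus is at most $\kappa((i/2)^{-1/2}+m^{-1/2}(i/2)^{-1/q})$. For $0<\beta\le1/2$, we have $\sum_{i\le t}(i/2)^{-\beta}\le3t^{1-\beta}$. The unit receives $\gamma_vT$ samples on average, over $N$ cells. By concavity,

$$[b_v]_{\pi^v}\le3\kappa\big((\gamma_vn)^{-1/2}+m^{-1/2}(\gamma_vn)^{-1/q}\big)\le3\kappa\gamma_v^{-1/2}e\lesssim e_{j_v}.\qquad∎$$

**Lemma 7 (sum of widths).** In every call $\mathrm{Plan}(h,\pi,j)$, once $j'\ge0$ stages are complete, $[W]_\pi\lesssim e_{j'}$.

*Proof.* For $j'=0$, use $W\le2H$ and $e_0\ge1$. For $j'\ge1$, use backward induction on $h$.

Consider round $i$ of stage $j'$. Let $W'$ be the final width of its recursive call, with $W'=0$ if $h=H$. By (4) and Lemma 5(1), on $\mathcal G_k$,

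$$w_{i+1}\le P_h^kW'+4b_v+2\xi .$$

The induction hypothesis gives $[P_h^kW']_{\pi'}=[W']_{\pi'}\lesssim e_{j'}$. With Lemma 6 and $\xi\lesssim e$, we obtain $[w_{i+1}]_{\pi'}\lesssim e_{j'}$.

Since $\pi'$ is $\pi$ followed by $\rho_i$, Lemma 5(3) proves the claim at the end of the stage. It remains true afterwards by monotonicity. Each of the $H$ induction steps loses a polylogarithmic factor. ∎

**Proof of Theorem 1.** The memory bound follows from Section 3.1 and $U\lesssim1$.

If $v$ is selected, the regret of the episode is

$$\mathbb E_{k,\pi^v}\Big[\sum_{h\le h_v}\big(V_h^*(x_h)-Q_h^*(x_h,a_h)\big)+\big(V_{h_v+1}^*-V_{h_v+1}^{\pi^0}\big)(x_{h_v+1})\Big].$$

The rule at step $h\le h_v$ comes from a call that is in a stage at least $j_v$. The policy argument of that call consists of the first $h-1$ steps of $\pi^v$. By Lemmas 5(2) and 7, the corresponding term contributes $\lesssim e_{j_v-1}=2e_{j_v}$ to the average over the epoch on the good events.

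By Lemmas 4 and 5(1), the last term is at most $W'+2\xi$, where $W'$ is the final width of the recursive call whose output is submitted to $v$. By Lemma 7 it also contributes $\lesssim e_{j_v}$. The same argument, applied to the outermost call, shows that $\pi^0$ has average regret $\lesssim e_J=e$ on the good events.

The selection in episode $k$ is independent of $\mathcal G_k$ and of these policies, and $\sum_v\gamma_ve_{j_v}\le e$. By Lemma 3, the events $\mathcal G_k^c$ cost $\lesssim1/K\le\varepsilon$ per episode. The epoch therefore has regret $\lesssim Te$. There are at most $2K/T$ epochs, and their variations sum to at most $\Delta$. ∎

## C Proofs of the Lower Bounds

Information is measured in nats.

### C.1 A data processing inequality

**Lemma 8.** Let $\theta$ be uniform on $\{\pm1\}^S$ and let $0<\alpha<1$. Given $\theta$, let $X_1,\dots,X_S$ be independent, where $X_j$ is a list of $\ell$ independent signs of mean $\alpha\theta_j$. If $\theta\to X\to Y$ is a Markov chain, then $I(\theta;Y)\le2\ell^2\alpha^2I(X;Y)$.

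*Proof.* Suppose first that $S=1$. The posterior mean $\mu(X)=\mathbb E[\theta|X]$ is centered, and $|\mu|\le\tanh(\ell\operatorname{artanh}\alpha)\le\ell\alpha$. Thus

$$|\mathbb E[\theta|Y]|=|\mathbb E[\mu(X)|Y]|\le2\ell\alpha\,\mathrm{TV}(P_{X|Y},P_X).$$

Since $\mathrm{KL}\le\chi^2$, we have $I(\theta;Y)\le\mathbb E\big[\mathbb E[\theta|Y]^2\big]$. Pinsker's inequality gives the claim.

In general, apply this case to each chain $\theta_j\to X_j\to(Y,\theta_{<j})$. By independence of the coordinates, $I(X_j;Y,\theta_{<j})\le I(X_j;Y,X_{<j})$. Sum over $j$ with the chain rule. ∎

### C.2 The hard MDPs

Let $r=0$ and $x_1^k=0$. During the first $H-2$ steps, the transitions copy the action into successive blocks of at most $d-p$ state coordinates and leave the other coordinates unchanged. These deterministic maps are 1-Lipschitz. They let the learner choose any $z\in[0,1]^d$ at step $H-1$. It then receives $g(z)$, moves to $y\sim P_z$, and receives $f(y)$ at step $H$. Both $g$ and $f$ are announced, all other rewards are zero, and the last transition is constant.

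Let $1/\varepsilon$ be an integer, and divide $[0,1]^d$ into $N=\varepsilon^{-d}$ cells. Let $\psi(z)\in[0,\varepsilon/2]$ be the distance from $z$ to the boundary of its cell.

For an integer $S\ge1$, put $\eta=S^{-1/p}/4$ and $\alpha=\varepsilon/(2\eta)$, and suppose $\alpha\le1$. A grid of step $\eta$ in $\mathcal X$ contains $S$ disjoint pairs $y_j^\pm$ of neighboring points. For $\theta\in[-1,1]^{N\times S}$, let

$$P_z(y_j^\pm)=\frac1{2S}\Big(1\pm\theta_{c(z),j}\frac{\psi(z)}\eta\Big).$$

Each map $z\mapsto\theta_{c(z),j}\psi(z)$ is 1-Lipschitz. Moving mass within pairs shows that $\mathbb W_1(P_z,P_{z'})\le|z-z'|/2$. It also shows that changing $\theta$ costs at most $\varepsilon/2$ of variation.

For $\omega\in[-1,1]^S$, set $f_\omega(y_j^\pm)=(1\pm\eta\omega_j)/2$ and extend $f_\omega$ to a 1-Lipschitz function into $[0,1]$. Then

$$P_zf_\omega=\frac12+\frac{\psi(z)}{2S}\langle\theta_{c(z)},\omega\rangle. \tag{5}$$

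We also use the 1-Lipschitz rewards $g_c(z)=1-\psi(z)\mathbb I\{z\notin c\}$. Under $g_c$, every $z\notin c$ has total value at most $3/2$, which is the value on the boundary of $c$.

**Lemma 9.** There is $c_0>0$, depending only on $d$, with the following property. Let $\varepsilon\le c_0$, let $1\le T\le K$ be an integer, and put $m=M/N$ and $n=T/N$. Suppose that one of the following holds:

$$\text{(a) }m\le\tfrac18,\qquad\text{(b) }n\varepsilon^2\le\tfrac1{32},\qquad\text{(c) }\sqrt m\,n^{1/p}\varepsilon\log(1/\varepsilon)\le c_0.$$

Then every $M$-bit learner has regret at least $\varepsilon K/32$ on some sequence of these MDPs in which $\theta$ changes only after every $T$ episodes.

*Proof.* We draw the sequence at random in advance. By conditioning on its coins, we may take the learner to be deterministic. Complete phases of $T$ episodes cover at least half of all episodes. It therefore suffices to prove an average regret of $\varepsilon/16$ in each complete phase.

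**Case (a).** Take $S=1$, $\omega=1$ and independent uniform signs $\theta_c$. In each episode, announce $g_c$ for a fresh uniform cell $c$. The expected optimal value is $3/2+\varepsilon/8$.

Let $Z$ be the memory at the start of the episode. By (5), the learner's expected value given $c$ exceeds $3/2$ by at most

$$\frac\varepsilon4\,\mathbb E\big(\mathbb E[\theta_c|Z]\big)_+=\frac\varepsilon8\,\mathbb E\big|\mathbb E[\theta_c|Z]\big|\le\frac\varepsilon8\sqrt{2I(\theta_c;Z)}.$$

Since $\sum_cI(\theta_c;Z)\le M\log2$, the average of this bound over $c$ is at most $\varepsilon/16$.

**Case (b).** This is the usual bandit argument. Take $S=1$, $\omega=1$ and $g=0$. In each phase, set $\theta_c=\mathbb I\{c=c^*\}$ for a fresh uniform cell $c^*$. The divergence from the model $\theta=0$ is at most $4\varepsilon^2$ per visit to $c^*$. By Pinsker's and Jensen's inequalities, the expected fraction of the phase spent in $c^*$ is at most $1/N+\sqrt{2n\varepsilon^2}\le1/2$. Every other episode costs $\varepsilon/4$.

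**Case (c).** We may assume that (a) and (b) fail. Set

$$\delta=\tfrac1{100},\qquad S=\lceil n/\delta\rceil,\qquad\ell=\lceil\log_2(S/\delta)\rceil,\qquad\beta=2\ell^2\alpha^2 .$$

Recall that $\alpha=2\varepsilon S^{1/p}$. For small $c_0$, condition (c) and $m>1/8$ give $\alpha<1$. Hence $S\le\varepsilon^{-p}\le\varepsilon N$ and $\ell=O(\log(1/\varepsilon))$. Using (c) again, and $n>\varepsilon^{-2}/32$, we obtain for small $c_0$

$$\beta(m+1)\le\delta^2,\qquad Ne^{-S/8}\le\delta,\qquad3S\le\delta N. \tag{6}$$

In each phase, draw a fresh uniform $\theta\in\{\pm1\}^{N\times S}$. Divide the phase into blocks of length $\lfloor\delta N\rfloor$, the last possibly shorter. There are at most $3S\le\delta N$ blocks. In each block, draw a fresh uniform target cell $c^*$ and announce $g=0$ and $f_\omega$, with $\omega=\theta_{c^*}$.

By Hoeffding's inequality and (6), with probability at least $1-\delta$, every $c\ne c^*$ has $\langle\theta_c,\omega\rangle\le S/2$. On this event, each episode outside $c^*$ costs at least $\varepsilon/8$, by (5). It remains to show that the learner enters $c^*$ during a given block with probability at most $5\delta$.

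Condition on the memory at the start of the phase and on the earlier targets of the phase. These are independent of $\theta$. Let $\mathcal C$ be the set of cells that were not earlier targets, so that $\mathbb P(c^*\notin\mathcal C)\le\delta$. Let $Z$ be the memory at the start of the block.

*Step 1: few samples per sign.* Give each pair $(c,j)$ a list $X_{c,j}$ of $\ell$ independent signs of mean $\alpha\theta_{c,j}$. Before the block, realize a visit to $z\in c$ as follows. Draw $j$ uniformly. With probability $2\psi(z)/\varepsilon$, choose between $y_j^\pm$ by the next unread sign of $X_{c,j}$, and otherwise choose by a fair coin. If the list is exhausted, use a fresh sign of the same law. This produces the law $P_z$.

Let $E_c$ be the event that no index $j$ is drawn more than $\ell$ times in $c$ before the block. At most $T/S\le\delta N$ cells receive more than $S$ visits. Among the first $S$ visits to a cell, some index appears more than $\ell$ times with probability at most $S/(\ell+1)!\le\delta$. Hence

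$$\sum_c\mathbb P(E_c\text{ fails})\le2\delta N. \tag{7}$$

*Step 2: little information per cell.* Let $Z_c=Z$ on $E_c$ and $Z_c=\bot$ otherwise. Put $Y_c=(Z_c,\theta_{-c})$, where $\theta_{-c}$ denotes the other rows of $\theta$.

For $c\in\mathcal C$, the interaction can be simulated from $X_c$, $\theta_{-c}$ and independent randomness, until either the block starts or $E_c$ fails. Thus $\theta_c\to X_c\to Y_c$ is a Markov chain. With $I_c=I(\theta_c;Y_c)$, Lemma 8 gives

$$I_c\le\beta I(X_c;Y_c)=\beta\big(I_c+I(X_c;Z_c\mid\theta)\big)\le\beta\big(I_c+I(X_c;Z\mid\theta)+\log2\big).$$

The $X_c$ are independent given $\theta$, so $\sum_cI(X_c;Z\mid\theta)\le M\log2$. By (6), $\beta\le1/2$ and $\sum_{c\in\mathcal C}I_c\le2\beta(M+N)\le2\delta^2N$. By Cauchy–Schwarz,

$$\sum_{c\in\mathcal C}\sqrt{I_c/2}\le\delta N. \tag{8}$$

*Step 3: the target is not found.* Let $G_c(Z,\theta_{-c},\omega)$ be the probability that the learner, started from $Z$ and shown $f_\omega$, enters $c$ during the block. The row $\theta_c$ is not an argument, because no transition from $c$ is observed in the block before the first entry. Put $G_c(\bot,\cdot,\cdot)=0$. For every $Z,\theta,\omega$, the length of the block gives $\sum_cG_c\le\delta N$.

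Let $\omega'$ be an independent uniform sign vector. By Pinsker's inequality, the laws of $(Y_c,\theta_c)$ and $(Y_c,\omega')$ are within total variation $\sqrt{I_c/2}$. Therefore

$$\mathbb E\,G_c(Z,\theta_{-c},\theta_c)\le\mathbb P(E_c\text{ fails})+\sqrt{I_c/2}+\mathbb E\,G_c(Z,\theta_{-c},\omega').$$

The left side is the probability of entering the target when $c^*=c$. By (7) and (8), its sum over $c\in\mathcal C$ is at most $4\delta N$. Dividing by $N$ and adding $\mathbb P(c^*\notin\mathcal C)$ gives $5\delta$. ∎

### C.3 Proof of Theorem 2

Let $\bar\varepsilon=\min(1,\varepsilon_*)$. At $\varepsilon=\bar\varepsilon$, one of the three quantities

$$m_\varepsilon,\qquad n_\varepsilon\varepsilon^2,\qquad\sqrt{m_\varepsilon}\,n_\varepsilon^{1/p}\varepsilon$$

is at most $1$. Multiplying $\varepsilon$ by $t\le1$ multiplies each of them by at most $t$.

Let $\varepsilon$ be the largest inverse integer not exceeding $c_1\bar\varepsilon/\log K$, for a small constant $c_1$, and let $T=\lceil T_\varepsilon\rceil$. Since $\bar\varepsilon\ge K^{-1/(d+2)}$, we have $\log(1/\varepsilon)\le\log(2/c_1)+2\log K$.

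If $T=1$, condition (b) of Lemma 9 holds. Otherwise $T/N\le2n_\varepsilon$, and for small $c_1$ one of (a), (b), (c) holds. The variation is at most $(\lceil K/T\rceil-1)\varepsilon/2\le\Delta$. Lemma 9 gives a regret of at least $\varepsilon K/32$. ∎

### C.4 Proof of Proposition 1

Use the MDPs of Section C.2 with $S=(2\varepsilon)^{-p}$, so that $\alpha=1$. Let $1/\varepsilon$ be the smallest even integer with $e^{NS/8}\ge2^{M+1}$. Then $\varepsilon$ is of order $M^{-1/(d+p)}$.

By the Gilbert–Varshamov bound, there is a set $\Theta\subset\{\pm1\}^{N\times S}$ of at least $2^{M+1}$ matrices at pairwise Hamming distance at least $NS/4$. Two distinct $\theta,\theta'\in\Theta$ differ in at least $S/4$ entries of some row $c$.

Announce $g_c$ and $f_\omega$ with $\omega=(\theta_c-\theta'_c)/2$, and write $\tau=\psi(z)\mathbb I\{z\in c\}$. By (5), the choice $z$ has regret at least $(\varepsilon/2-\tau)/8$ under $\theta$ and at least $\tau/8$ under $\theta'$. These two bounds sum to $\varepsilon/16$.

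Fix an episode. Say that a memory state *serves* $\theta$ if, from that state, the expected regret under $\theta$ is below $\varepsilon/32$ for every announced reward. By the previous paragraph, each state serves at most one member of $\Theta$. At least half of $\Theta$ is therefore served by no state, and for these members the adversary can force a regret of $\varepsilon/32$ in that episode. Averaging over $\Theta$ and summing over episodes gives a regret of at least $\varepsilon K/64$ for some fixed $\theta$. ∎
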